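# A Chain-Rule Proof of the Capacity Region of the Three-Receiver Less Noisy Broadcast Channel with Side Information at All Terminals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the capacity theorem for the 3-receiver less noisy broadcast channel (BC) with side information (SI). The channel is memoryless with finite alphabets, the receivers have the same less noisy order in every state, and the i.i.d. state is known non-causally to the transmitter and all receivers. Earlier proofs rest on the Nair–Wang lemma, which compares the output sequences of two receivers through a chain of hybrid sequences. First, we remove this lemma: the converse follows from two one-line inequalities that telescope, each using only the chain rule and the definition of "less noisy". Second, we prove achievability without binning. Third, as a supplement, a standard blowing-up argument gives the same region for every fixed error probability in $(0,1)$.

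## I. Introduction

The broadcast channel goes back to Cover [1]. For degraded receivers, superposition coding [2] is optimal, and Gallager's converse [3] needs little more than the chain rule. Körner and Marton [4] introduced the weaker less noisy order and settled the case of two receivers. Nair and Wang [5] settled the case of three.

Coding with non-causal SI at the transmitter is due to Gel'fand and Pinsker [6], and Steinberg [7] studied it for degraded BCs. The capacity region of the 3-receiver less noisy BC with SI at all terminals was given by Hajizadeh and Hodtani [8, Theorem 3] for private messages, and by Bahrami and Hodtani [9, Theorem 4] for degraded message sets. That capacity theorem of [9] is our subject. We do not treat its bounds for multilevel channels, transmitter-only SI or Gaussian fading.

The simplest earlier converse we know is that of [5], which [8] and [9] adapt to SI. It rests on a lemma: if $Y$ is less noisy than $Z$ and $M\to(X^n,S^n)\to(Y^n,Z^n)$ is a Markov chain, then for every $i$,

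$$
\begin{aligned}
I(Y^{i-1};Y_i\mid M,S^n)&\ge I(Z^{i-1};Y_i\mid M,S^n),\\
I(Y^{i-1};Z_i\mid M,S^n)&\ge I(Z^{i-1};Z_i\mid M,S^n).
\end{aligned}\tag{1}
$$

The converse first expands each rate bound over all $n$ times. It must then exchange one receiver's entire past for another's. The lemma does this by a second induction, for each $i$, through the hybrid sequences $(Z^{r-1},Y_r^{i-1})$.

**This work:**

- First, we prove the converse without (1). We exchange each output symbol as soon as the chain rule moves it into the conditioning, while the rest of the block is still a single random variable. This exchange is just the definition of "less noisy". The hybrid sequences and the second induction disappear, and no Csiszár sum identity or tensorization theorem takes their place.
- Second, we prove achievability with one threshold test. This replaces the binning, covering and packing lemmas, and Fourier–Motzkin elimination used in [9].
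- Third, we show that the theorem also holds at any fixed error probability in $(0,1)$. The main proof does not depend on this part.

The contribution is the shorter converse, and its ingredients have precedents. The past of the middle receiver is the auxiliary variable of [5]. Chia and El Gamal [10, Appendix IV], following Nair and El Gamal [11], apply the less noisy condition to future outputs after invoking the Csiszár sum identity. Kramer [12] presents that identity as a telescoping sum. Our direct part combines superposition [1], [2], multiplexing over states [13] and threshold decoding [14]. The fixed-error argument follows Ahlswede, Gács and Körner [15].

**Notation:** $Y_{k,i}$ is the output of receiver $k$ at time $i$. We write $Y_k^i=(Y_{k,1},\dots,Y_{k,i})$ and $Y_{k,i}^n=(Y_{k,i},\dots,Y_{k,n})$. The messages are $M=(M_1,M_2,M_3)$, and $M_{>k}$ lists those with index above $k$. Empty lists are constants. Logarithms have base 2.

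**Paper Organization:** Section II gives the tools and the model, Section III the theorems and proofs, and Section IV the conclusion.

## II. Basic Definitions and Preliminaries

### A. Preliminaries

The main proof uses elementary properties of entropy, the inequalities of Fano and Markov, the weak law of large numbers, and the following fact.

**Carathéodory's Theorem:** A convex combination of points in a $d$-dimensional affine space is also a convex combination of at most $d+1$ of them.

The next result is used only in Section III-B.

**Blowing-up Lemma** ([15], [16]; see also [17, Section 3.6]): For each $\delta>0$ there is a sequence $\eta_n\to0$ with the following property. If $Y^n$ has independent finite-valued coordinates and $\Pr\{Y^n\in D\}\ge\delta$, then $Y^n$ lies within Hamming distance $n^{2/3}$ of $D$ with probability at least $1-\eta_n$.

### B. Definitions

**Definition 1:** A 3-receiver BC with SI consists of a state distribution $p(s)$ and a transition law $p(y_1,y_2,y_3\mid x,s)$ on finite alphabets. The states are i.i.d., and the channel is memoryless and has no feedback.

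**Definition 2:** The BC is *less noisy* if, for every state $s$ and every distribution $p(a,x)$ on a finite set,

$$I(A;Y_1)\ge I(A;Y_2)\ge I(A;Y_3)$$

under $p(a,x)\,p(y_1,y_2,y_3\mid x,s)$.

We use this definition in conditional form. Let $(A,T,X,S)$ be finite random variables with $S$ a function of $T$. Let the outputs be drawn from the channel, independently of $(A,T)$ given $(X,S)$. Then

$$H(A\mid T,Y_1)\le H(A\mid T,Y_2)\le H(A\mid T,Y_3).\tag{2}$$

Indeed, $T=t$ fixes the state. Apply Definition 2 to $p(a,x\mid t)$, average over $t$, and subtract from $H(A\mid T)$.

**Definition 3:** In a code of length $n$ and rates $(R_1,R_2,R_3)$, the message $M_k$ is uniform on a set of size $N_k=\lceil2^{nR_k}\rceil$. The three messages and $S^n$ are mutually independent. The input $X^n$ is a function of $(M,S^n)$. Receiver $k$ estimates $(M_k,\dots,M_3)$ from $(Y_k^n,S^n)$, and $P_e^{(n)}$ is the probability that some estimate is wrong. A rate triplet is *achievable* if it has codes with $P_e^{(n)}\to0$. The *capacity region* is the closure of the set of achievable triplets.

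## III. 3-Receiver Less Noisy Broadcast Channel with Side Information at All Terminals

We first prove the capacity theorem and then consider a fixed error probability.

### A. Capacity theorem

Let $\mathcal R$ be the set of nonnegative triplets satisfying

$$
\begin{aligned}
R_1&\le I(X;Y_1\mid U,V,S),\\
R_2&\le I(V;Y_2\mid U,S),\\
R_3&\le I(U;Y_3\mid S)
\end{aligned}\tag{3}
$$

for some distribution on finite alphabets of the form

$$p(s)\,p(u\mid s)\,p(v\mid u,s)\,p(x\mid u,v,s)\,p(y_1,y_2,y_3\mid x,s).\tag{4}$$

**Theorem 1** ([9, Theorem 4]). *The capacity region of the discrete memoryless 3-receiver less noisy BC, with i.i.d. SI known non-causally to the transmitter and all receivers, is $\mathcal R$.*

**Corollary 1.1:** The region is the same if receiver $k$ needs only $M_k$, since the converse below uses no other decoding requirement. After renaming $(U,V)$ as $V$, this is the region of [8]. For constant $S$ it is the region of [5].

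**Corollary 1.2:** The region is the same if the transmitter learns $S_i$ only at time $i$, since the encoder below uses only the current state.

*Proof of Theorem 1.*

**Achievability:** Fix a distribution (4), and name the three layers and their conditioning variables

$$(A_3,T_3)=(U,S),\qquad (A_2,T_2)=\big(V,(U,S)\big),\qquad (A_1,T_1)=\big(X,(U,V,S)\big).$$

The bounds (3) read $R_j\le I(A_j;Y_j\mid T_j)$. Since the capacity region is closed, we may assume that each $R_j$ is zero or strictly below its bound. A layer of rate zero needs no decoding. For every other layer, (2) gives

$$R_j<I(A_j;Y_k\mid T_j)\qquad\text{for all }k\le j.\tag{5}$$

*Codebook and encoding.* Independently for each time $i$ and state $s$, draw a tree of letters:

- one letter $u\sim p(u\mid s)$ for each $m_3$;
- below each $u$, one letter $v\sim p(v\mid u,s)$ for each $m_2$;
- below each $v$, one letter $x\sim p(x\mid u,v,s)$ for each $m_1$.

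Each draw uses fresh randomness. At time $i$, all terminals use the tree indexed by $(i,S_i)$. The messages thus select words $U^n,V^n,X^n$, and $X^n$ is sent.

*Decoding.* Receiver $k$ decodes the layers $j=3,\dots,k$ in turn. At layer $j$, the states and its earlier decisions specify the sequence $t^n$ of values of $T_j$. It chooses the unique $m_j$ whose layer-$j$ word $a^n$ satisfies

$$L:=\prod_{i=1}^n\frac{p_{Y_k\mid A_j,T_j}(y_{k,i}\mid a_i,t_i)}{p_{Y_k\mid T_j}(y_{k,i}\mid t_i)}>nN_j,$$

and declares an error if there is no such unique index.

*Error probability.* A receiver's first mistake is made with the correct $t^n$. It therefore suffices to analyze each test with the correct $t^n$, averaged over codebooks.

The states, selected words and outputs are i.i.d. with law (4). For the true word, $\frac1n\log L\to I(A_j;Y_k\mid T_j)$ in probability. By (5), this word passes with probability tending to one.

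Given $t^n$, the word of any other index is independent of $Y_k^n$ and has law $\prod_i p_{A_j\mid T_j}(a_i\mid t_i)$. For that word $E\{L\}=1$, so by Markov's inequality it passes with probability at most $1/(nN_j)$. Hence some wrong index passes with probability at most $1/n$.

There are at most six pairs $(j,k)$. The average of $P_e^{(n)}$ therefore tends to zero, and some sequence of codebooks does at least as well.

**Converse:** Consider codes with $P_e^{(n)}\to0$. Since $H(M_k\mid M_{>k},S^n)\ge nR_k$, Fano's inequality gives a sequence $\epsilon_n\to0$ with

$$n(R_k-\epsilon_n)\le I(M_k;Y_k^n\mid M_{>k},S^n),\qquad k=1,2,3.\tag{6}$$

Put

$$V=M_2,\qquad U_i=(M_3,S^n,Y_2^{i-1}),\qquad\text{so that }U_{i+1}=(U_i,Y_{2,i}).$$

The channel is memoryless and has no feedback. So, given $(X_i,S_i)$, the outputs at time $i$ are independent of the collection formed by $M$, $S^n$ and the outputs at all other times. We may therefore apply (2) at time $i$, with $A$ a block of future outputs and with $T=(V,U_i)$ or $T=U_i$. The chain rule followed by (2) gives

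$$
\begin{aligned}
H(Y_{1,i}^n\mid V,U_i)-H(Y_{1,i}\mid V,U_i)&=H(Y_{1,i+1}^n\mid V,U_i,Y_{1,i})\le H(Y_{1,i+1}^n\mid V,U_{i+1}),\\
H(Y_{3,i}^n\mid U_i)-H(Y_{3,i}\mid U_i)&=H(Y_{3,i+1}^n\mid U_i,Y_{3,i})\ge H(Y_{3,i+1}^n\mid U_{i+1}).
\end{aligned}\tag{7}
$$

In each line, the last term is the first term with $i$ replaced by $i+1$, and it vanishes at $i=n$. Summing over $i$ yields

$$H(Y_1^n\mid V,U_1)\le\sum_iH(Y_{1,i}\mid V,U_i),\qquad H(Y_3^n\mid U_1)\ge\sum_iH(Y_{3,i}\mid U_i).\tag{8}$$

Memorylessness also gives $H(Y_1^n\mid M,S^n)=\sum_iH(Y_{1,i}\mid X_i,S_i)=\sum_iH(Y_{1,i}\mid X_i,V,U_i)$. By (8), the right sides of (6) satisfy

$$
\begin{aligned}
I(M_1;Y_1^n\mid M_2,M_3,S^n)&=H(Y_1^n\mid V,U_1)-H(Y_1^n\mid M,S^n)\le\sum_iI(X_i;Y_{1,i}\mid V,U_i),\\
I(M_2;Y_2^n\mid M_3,S^n)&=\sum_iI(V;Y_{2,i}\mid U_i),\\
I(M_3;Y_3^n\mid S^n)&\le\sum_iH(Y_{3,i}\mid S_i)-H(Y_3^n\mid U_1)\le\sum_iI(U_i;Y_{3,i}\mid S_i).
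\end{aligned}\tag{9}
$$

Let $Q$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Set $U=(Q,U_Q)$ and $(S,X,Y_k)=(S_Q,X_Q,Y_{k,Q})$. Together with $V$, these variables have a law of the form (4), and $U$ determines both $Q$ and $S$. The three final sums in (9), divided by $n$, are therefore

$$I(X;Y_1\mid U,V,S),\qquad I(V;Y_2\mid U,S),\qquad I(U;Y_3\mid S,Q)\le I(U;Y_3\mid S).$$

With (6), this puts $(R_1,R_2,R_3)$ in the closure of $\mathcal R$.

**Closedness of $\mathcal R$:** This is the usual cardinality reduction. For each $(s,u)$, Carathéodory's theorem lets us move $p(v\mid u,s)$ onto at most $|\mathcal X|+2$ values while preserving the average of

$$\big(p_X(\cdot\mid s,u,v),\ H(Y_2\mid s,u,v),\ I(X;Y_1\mid s,u,v)\big).$$

Next, for each $s$, move $p(u\mid s)$ onto at most $|\mathcal X|+3$ values while preserving the average of

$$\big(p_X(\cdot\mid s,u),\ H(Y_3\mid s,u),\ I(V;Y_2\mid s,u),\ I(X;Y_1\mid V,s,u)\big).$$

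Each step keeps the other factors of (4) fixed, and neither changes the bounds (3). Relabeling $u$ for each $s$, and $v$ for each $(s,u)$, does not change them either. Thus fixed alphabets of these sizes suffice. The distributions (4) then form a compact set on which the bounds are continuous, so $\mathcal R$ is closed. ∎

**Remark 1:** The inequalities (8) are the sums over $i$ of the two instances of (1) used in [5], [8] and [9]. The converse needs only these sums, and (7) proves them without proving the individual terms. The hybrid argument makes $n(n-1)$ one-symbol exchanges, indexed by pairs of times. Here there are $2(n-1)$ nontrivial exchanges, made in a single pass along the block.

### B. Fixed error probability

The definition of capacity in [9] is phrased through $\epsilon$-achievable rates, although its converse, like the one above, lets the error probability vanish. The next statement covers the reading in which $\epsilon$ stays fixed.

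**Theorem 2.** *For the channel of Theorem 1, let $0<\epsilon<1$. If codes of rates $(R_1,R_2,R_3)$ with $P_e^{(n)}\le\epsilon$ exist for all large $n$, then $(R_1,R_2,R_3)\in\mathcal R$.*

*Proof.* The relations (7)–(9) hold for every joint law of $(M,S^n)$. We change that law so that (6) holds as well.

Let $\delta=(1-\epsilon)/2$. The pairs $(m,s^n)$ whose conditional probability of correct decoding is at least $\delta$ have total probability at least $\delta$. Let $G$ consist of those pairs for which, in addition, the empirical distribution of $s^n$ is within $n^{-1/3}$ of $p(s)$ in $\ell_1$ distance. By Chebyshev's inequality, $\Pr(G)\ge\delta/2$ for large $n$. From now on, condition $(M,S^n)$ on $G$. The channel law is unaffected.

The relative entropy of the new law of $(M,S^n)$ with respect to the old one is $\log(1/\Pr(G))$. Its chain-rule expansion has nonnegative terms, among them $\log N_k-H(M_k\mid M_{>k},S^n)$. Hence

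$$H(M_k\mid M_{>k},S^n)\ge nR_k-\log(2/\delta).\tag{10}$$

Given $(m,s^n)\in G$, the coordinates of $Y_k^n$ are independent, and receiver $k$ outputs $m_k$ with probability at least $\delta$. Run its decoder, with the true $s^n$, on every word within distance $n^{2/3}$ of $Y_k^n$. This gives a list of at most $(n|\mathcal Y_k|)^{n^{2/3}}$ estimates. By the blowing-up lemma, the list contains $M_k$ with probability at least $1-\eta_n$. Conditioning on whether it does,

$$H(M_k\mid Y_k^n,S^n)\le1+n^{2/3}\log(n|\mathcal Y_k|)+\eta_n\log N_k=o(n).\tag{11}$$

Now (10) and (11) give (6). The converse above then yields (3) up to $o(1)$, with a state distribution within $n^{-1/3}$ of $p(s)$. Each bound in (3) is an average over $s$ of numbers in $[0,\log|\mathcal X|]$. Restoring $p(s)$ while keeping $p(u,v,x\mid s)$ therefore changes each bound by $o(1)$. Since $\mathcal R$ is closed, it contains $(R_1,R_2,R_3)$. ∎

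## IV. Conclusion

For the discrete memoryless 3-receiver less noisy BC with i.i.d. SI at all terminals, the converse does not need the Nair–Wang lemma. The order of the receivers enters it only through the two lines (7), each a direct use of the definition. Superposition coding with a threshold test gives the matching inner bound. The argument uses the fact that one receiver is adjacent to both others in the order, and we make no claim for four or more receivers.
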